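# Rank preservation and rank loss in the stochastic iterative ensemble smoother

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each iteration of ensemble randomized maximum likelihood (EnRML) inverts a matrix of ensemble coefficients. Raanes et al. [2019] proved that the first update almost surely preserves the rank of the ensemble, and conjectured that the later updates do too. This paper shows that the conjecture is false in the generality of their theorem, and proves it for broad classes of models. With an arbitrary prior ensemble, the rank is almost surely preserved (a) for two iterations, if the model is merely measurable, and (b) for all Gauss-Newton iterations, if the model is piecewise analytic. However, there are infinitely differentiable models for which the third iteration merges two members, with probability arbitrarily close to one. Such models are tailored to the prior ensemble. If the prior ensemble is drawn from a density, then every piecewise smooth model almost surely preserves the rank at all iterations, except possibly at countably many levels of observation noise.

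## 1 Introduction

Iterative ensemble smoothers solve nonlinear inverse problems without derivatives, by regressing the model output on the current ensemble. The regression only carries information about the directions that the ensemble spans. It therefore matters whether the updates can destroy such directions. This paper studies that question for ensemble randomized maximum likelihood (EnRML).

Section 1.1 describes the problem and the results, and section 1.2 relates them to other work. Section 2 defines the algorithm and derives the recursion for its transform matrix. Section 3 states three theorems on rank preservation, and section 4 constructs the counterexample. The proofs for section 3 are in appendix A.

### 1.1 EnRML: the rank conjecture

EnRML was developed by Gu and Oliver [2007] and Chen and Oliver [2012, 2013]. Raanes et al. [2019] recast it as a recursion for a square matrix of ensemble coefficients, $W_i$, whose inverse is needed at iteration $i$. Their Theorem 2 states that an ensemble Kalman filter (EnKF) update preserves the rank of the ensemble almost surely (a.s.), for any prior ensemble and any model. This covers the first Gauss-Newton iteration of EnRML. Their Conjecture 1 asserts rank preservation, and the invertibility of $W_i$, at every iteration. Their subsequent results on the transform matrix are conditional on it.

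The difficulty is that EnRML draws its observation perturbations only once. In the first update they are independent of the linearization. From the second update onwards, the linearization is a function of those same perturbations, and the model determines which function.

We obtain the following results for the Gauss-Newton variant. Section 3 also treats the Levenberg-Marquardt variant.

| Model | Prior ensemble | Conclusion | Theorem |
|---|---|---|---|
| Any Borel map | Arbitrary | Rank a.s. preserved for two iterations | 1 |
| Any piecewise analytic map | Arbitrary | Rank a.s. preserved for all iterations | 2 |
| Any piecewise smooth map | Drawn from a density | Rank a.s. preserved for all iterations, outside a countable set of noise levels | 3 |
| A suitable smooth map | Any fixed one with at least three affinely independent members and maximal rank | Rank lost at iteration three, with probability close to 1 | 4 |

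Thus, without assumptions on the model, the number of iterations for which the rank can be guaranteed is exactly two.

### 1.2 Related methods and tools

It is well known that Kalman-type updates keep the ensemble within its initial span [e.g. Iglesias et al., 2013]. Our concern is the reverse inclusion. Methods that repeat the EnKF update with fresh perturbations, such as that of Emerick and Reynolds [2013], inherit it from the one-step theorem by conditioning on the past.

For linear models, Qian and Beattie [2024] describe the invariant subspaces of ensemble Kalman inversion. Stavrinides and Qian [2025] study a variant with fixed perturbations, for linear models and in the large-ensemble limit. Garbuno-Inigo et al. [2020] prove that the ensemble covariance of an interacting Langevin diffusion stays non-degenerate. These results do not apply to EnRML. To our knowledge, the one-step theorem is the best previous result on its rank for nonlinear models.

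The tools used below are classical. The proof of Theorem 3 relies on the linear disjointness of constants in differential fields [Kolchin, 1973]. It was suggested by the embedding theorem of Seidenberg [1958], which realizes abstract differential fields as fields of functions, although that theorem is not used. The final step of the proof adapts a standard argument on zero sets [e.g. Mityagin, 2015].

## 2 EnRML

### 2.1 The algorithm

Let $\mathcal M:\mathbb R^M\to\mathbb R^P$ be a Borel measurable model. Let $y\in\mathbb R^P$ be the observation, with positive definite error covariance $R$. The prior ensemble is $E=[x_1,\dots,x_N]\in\mathbb R^{M\times N}$, where $N\ge2$. Write $\mathbf 1\in\mathbb R^N$ for the vector of ones, $e_n$ for the $n$-th unit vector, and $\Pi=I-\mathbf 1\mathbf 1^T/N$. The prior mean and anomalies are $\bar x=E\mathbf 1/N$ and $X=E\Pi$.

The observation perturbations form a random matrix $D\in\mathbb R^{P\times N}$. They are usually Gaussian, but *we only assume that $D$ has a Lebesgue density*. Except in Theorem 3, $E$ is fixed. By conditioning, Theorems 1 and 2 also apply to any random $E$ that is independent of $D$.

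Algorithm 1 of Raanes et al. [2019] starts from $W_0=I$ and iterates

$$
\begin{aligned}
E_i&=\bar x\mathbf 1^T+XW_i,\qquad Y_i=\mathcal M(E_i)\,W_i^{-1}\Pi,\\
W_{i+1}&=W_i+\big(Y_i^TR^{-1}Y_i+(N-1+\lambda_i)I\big)^{-1}\\
&\qquad\qquad\times\Big[(N-1)(I-W_i)+Y_i^TR^{-1}\big(y\mathbf 1^T+D-\mathcal M(E_i)\big)\Big].
\end{aligned}\tag{1}
$$

The model acts on each column separately. The numbers $\lambda_i\ge0$ are given. Setting them all to zero yields the Gauss-Newton variant, while positive values yield the Levenberg-Marquardt variant. We stop the recursion if it produces a singular $W_i$. The rank of the ensemble $E_i$ means the rank of $X_i=E_i\Pi$.

### 2.2 Normalization

Set $\mu_i=\lambda_i/(N-1)$ and

$$
f(x)=(N-1)^{-1/2}R^{-1/2}\big(\mathcal M(x)-y\big),\qquad Z=[z_1,\dots,z_N]=(N-1)^{-1/2}R^{-1/2}D .
$$

Further define

$$
F_i=f(E_i),\qquad G_i=F_iW_i^{-1},\qquad S_i=G_i\Pi,\qquad A_i=(1+\mu_i)I+S_i^TS_i . \tag{2}
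$$

Since $Y_i\mathbf 1=0$, induction on (1) gives $\mathbf 1^TW_i=\mathbf 1^T$. Hence $y\mathbf 1^TW_i^{-1}\Pi=0$, so that $S_i=(N-1)^{-1/2}R^{-1/2}Y_i$. The algorithm becomes

$$
W_{i+1}=W_i+A_i^{-1}\big[I-W_i+S_i^T(Z-F_i)\big]. \tag{3}
$$

### 2.3 The transform matrix

Let $V=\mathbf 1^\perp$, and let the columns of $Q\in\mathbb R^{N\times(N-1)}$ be an orthonormal basis of $V$. Define the transform matrix by $T_i=Q^TW_iQ$.

**Lemma 1 (Transform recursion).** *Whenever $W_i$ is defined, $E_i=EW_i$, $W_iQ=QT_i$, and $\det W_i=\det T_i$. If $W_i$ is invertible, then $\operatorname{col}(X_i)=\operatorname{col}(X)$, and*

$$
A_i(W_{i+1}-I)=\mu_i(W_i-I)+S_i^T(Z-G_i), \tag{4}
$$

$$
(Q^TA_iQ)\,T_{i+1}=I+\mu_iT_i+(S_iQ)^TZQ . \tag{5}
$$

*Proof.* The identity $\mathbf 1^TW_i=\mathbf 1^T$ gives $E_i=EW_i$. It also shows that $W_i$ maps $V$ into $V$ and induces the identity on $\mathbb R^N/V$. This gives the next two claims. If $W_i$ is invertible, then $\operatorname{col}(X_i)=EW_iV=EV=\operatorname{col}(X)$.

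The columns of $W_i-I$ lie in $V$, so $F_i=G_iW_i=G_i+S_i(W_i-I)$. Inserting this in (3) yields (4). Multiplying (4) by $Q^T$ on the left and $Q$ on the right, and using $G_iQ=S_iQ$, yields (5). ∎

Note that $\mathbf 1^TW_i=\mathbf 1^T$ also follows directly from (3). Lemma 1 therefore holds regardless of how the matrices $F_i$ are generated.

## 3 Rank preservation

By Lemma 1, invertibility of $W_i$ implies that the ensemble retains both its rank and its subspace. The theorems are therefore stated in terms of $W_i$.

### 3.1 Arbitrary models

**Theorem 1 (Two iterations).** *For every Borel model, every prior ensemble, and all $\lambda_0,\lambda_1\ge0$, the matrices $W_1$ and $W_2$ are a.s. invertible.*

The proof is in appendix A.2. It exploits the fact that, after one update, each member depends only on its own perturbation. Section 4 shows that the theorem does not extend to $W_3$.

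### 3.2 Piecewise analytic models

**Definition 1 (Branches).** *A Borel model $\mathcal M$ is piecewise analytic (resp. piecewise smooth) if there is a countable family of real-analytic (resp. $C^\infty$) maps $\mathbb R^M\to\mathbb R^P$, called branches, such that at every point $\mathcal M$ agrees with at least one of them.*

The pieces may have any shape, and the model may be discontinuous. Analytic branches must be defined on all of $\mathbb R^M$. Smooth branches need only be given on open subsets, since each may then be replaced by countably many cut-off versions of itself. Both classes are closed under sums, products, composition, and countable case distinctions.

**Theorem 2 (EnRML rank preservation).** *Let the prior ensemble be arbitrary. Suppose that either*

*(a) $\mathcal M$ is real-analytic, and the $\lambda_i\ge0$ are arbitrary; or*

*(b) $\mathcal M$ is piecewise analytic, and $0\le\lambda_i<N-1$ for all $i$.*

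*Then, a.s., $W_i$ is invertible for every $i$.*

The proof is in appendix A.3. Some care is needed even in case (a). The iterates are analytic in $Z$ only away from the hypersurfaces $\det W_j=0$, which may disconnect the space of perturbations. The proof continues the iterates across these hypersurfaces, using that the gain $A_i^{-1}S_i^T$ stays bounded when $S_i$ blows up.

Case (a) includes the Runge-Kutta discretization of the Lorenz-96 system used by Raanes et al. [2019], which is polynomial. Case (b) also allows clipping, thresholds, upwind switches, and interpolation in tables. For these models, their results that assume Conjecture 1 now hold a.s. without it. An example is their Theorem 3, $(X^+X_i)^+=X_i^+X$.

### 3.3 Piecewise smooth models

Divisions, roots, and logarithms may take a model outside the piecewise analytic class. However, any terminating program built from arithmetic, elementary functions, and comparisons defines a piecewise smooth map. To treat this class we also use the randomness of the prior ensemble.

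**Theorem 3 (Random prior ensemble).** *Fix a piecewise smooth model, $N$, $y$, the parameters $\lambda_i\ge0$, and a positive definite matrix $R_0$. There is a countable set $\Sigma\subset(0,\infty)$ with the following property. If $R=\sigma^2R_0$ with $\sigma\in(0,\infty)\setminus\Sigma$, and $(E,D)$ has a joint Lebesgue density, then, a.s., $W_i$ is invertible for every $i$.*

The density assumption holds in the standard setting, where the members and the perturbations are drawn independently from non-degenerate Gaussians. The set $\Sigma$ does not depend on the density.

The proof is in appendices A.4 and A.5. It starts from the observation that infinite noise gives $W_i=I$. A smooth function cannot be continued from there to finite $\sigma$, so a valuation on a field of formal power series takes the place of analytic continuation.

### 3.4 Adaptive damping

In practice, $\lambda_i$ is often selected during the run from a fixed countable set, for example by multiplying or dividing by 10. Only countably many sequences $(\lambda_0,\dots,\lambda_i)$ can then occur. Theorems 1 to 3 extend to such rules by taking a countable union, provided in Theorem 2(b) that all of the values are below $N-1$.

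Equation (5) also suggests a safeguard that works for any model. The determinant of its right-hand side is a polynomial in $\mu_i$ with leading coefficient $\det T_i$. Hence, given an invertible $W_i$, at most $N-1$ values of $\lambda_i$ make $W_{i+1}$ singular.

## 4 Rank loss

**Theorem 4 (Failure at the third iteration).** *Let $N\ge3$ and $P\ge1$, and suppose that $\operatorname{rank}(X)=N-1$. Fix $y$, $R$, the density of $D$, and $p\in(0,1)$. There is a $C^\infty$ model, constant outside a compact set, for which the following holds with probability at least $p$. In Gauss-Newton EnRML, $W_1$ and $W_2$ are invertible, but $W_3$ is singular, the first two members of $E_3$ coincide, and $\operatorname{rank}(X_3)=N-2$.*

The idea is to make the direction in which each member is displaced after two updates reveal one linear functional of the perturbations. The model reads this number from its input, and returns the values that make (5) singular.

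### 4.1 Setup

We take all components of $f$ except the first to be zero. Only the first row of $Z$ then enters (4), so we may assume that $P=1$. Write $Z=z^T$, $G_i=g_i^T$, and $s_i=\Pi g_i$. With $\mu_i=0$, equation (4) reads

$$
W_{i+1}=I+\frac{s_i(z-g_i)^T}{1+\|s_i\|^2}. \tag{6}
$$

Since $\operatorname{rank}(X)=N-1$, the map $w\mapsto Ew$ is an affine embedding of $H=\{w:\mathbf 1^Tw=1\}$ in $\mathbb R^M$. Every smooth, compactly supported function $\varphi$ on $H$ can therefore be written $\varphi(w)=f(Ew)$ with $f\in C_c^\infty(\mathbb R^M)$. It suffices to construct $\varphi$.

Define the orthonormal vectors

$$
a=(e_1+e_2-2e_3)/\sqrt6,\qquad b=(e_1-e_2)/\sqrt2,
$$

which lie in $V$. Let $\theta,\tau>0$ be parameters, and put $\kappa=\theta/(1+\theta^2)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 0 near the origin, and equal to 1 outside $(-1,1)$.

On the ball $B_n=\{w\in H:\|w-e_n\|\le1/2\}$, write $\xi=a^T(w-e_n)$ and $\eta=b^T(w-e_n)$, and set

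$$
\varphi(w)=\big(1-\chi(\eta/\tau)\big)\,\theta a_n+\chi(\eta/\tau)\,\kappa\,\frac{\xi}{\eta}\,b^Tw . \tag{7}
$$

The second term is taken to be zero near $\eta=0$, so this expression is smooth on all of $H$. The balls are compact and disjoint. Bump functions therefore combine the $N$ expressions into a single $\varphi\in C_c^\infty(H)$ that satisfies (7) on each $B_n$.

### 4.2 The iterates

*Proof of Theorem 4.* Put $\beta=b^Tz$ and define

$$
\begin{aligned}
r&=\kappa(z-\theta a), & \widetilde W_1&=I+ar^T,\\
g&=\theta\Big(a-\frac{r}{1+a^Tr}\Big),\quad s=\Pi g,\quad \rho=\frac{z-g}{1+\|s\|^2},\qquad & \widetilde W_2&=I+s\rho^T .
\end{aligned}
$$

These quantities do not depend on $\tau$. They are defined whenever $\det\widetilde W_1=1+a^Tr$ is non-zero, and then

$$
a^Ts=\frac{\theta}{1+a^Tr},\qquad b^Ts=-\frac{\theta\kappa\beta}{1+a^Tr}. \tag{8}
$$

Consider the event that

1. $\widetilde W_1$ and $\widetilde W_2$ are invertible, and column $n$ of each lies in $B_n$ for every $n$;
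2. $|\rho_n\,b^Ts|\ge\tau$ for every $n$.

Almost surely, $\beta$ and all entries of $z$ are non-zero. For such $z$, letting $\theta\to0$ gives $\widetilde W_1\to I$, $\widetilde W_2\to I$, and $\rho\to z$. Hence we can fix $\theta$ so that, with probability greater than $p$, condition 1 holds and every $\rho_nb^Ts$ is non-zero. We then fix $\tau$ so small that the event has probability at least $p$. It remains to run the algorithm on this event.

*First iteration.* By (7), $\varphi(e_n)=\theta a_n$. Thus $g_0=s_0=\theta a$, and (6) gives $W_1=\widetilde W_1$.

*Second iteration.* Column $n$ of $W_1$ is $e_n+r_na$. It lies in $B_n$ and has $\eta=0$, so $F_1=\theta a^T$. By the Sherman-Morrison formula, $g_1=\theta W_1^{-T}a=g$. Hence $W_2=\widetilde W_2$.

*Third iteration.* Column $n$ of $W_2$ is $w=e_n+\rho_ns$. It lies in $B_n$ and has $|\eta|\ge\tau$. By (8), $\xi/\eta=-1/(\kappa\beta)$, so (7) gives $\varphi(w)=-b^Tw/\beta$. Thus $F_2=-b^TW_2/\beta$, and $g_2=s_2=-b/\beta$. Equation (6) now yields

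$$
W_3b=b-\frac{b}{\beta}\cdot\frac{\beta+\beta^{-1}}{1+\beta^{-2}}=0 .
$$

Therefore the first two columns of $E_3=EW_3$ are equal. Since $W_3-I$ has rank one, the kernel of $W_3$ is exactly the span of $b$. Finally, $E$ is injective on $V$, so $\operatorname{rank}(X_3)=N-2$. ∎

With Gaussian perturbations, probability one cannot be reached by a continuous model. Indeed, $Z=F_0$ gives $W_i=I$ for all $i$, and $W_3$ depends continuously on $Z$ near that point.

Replacing $\chi$ and the bump functions by indicator functions gives a piecewise rational counterexample. Thus Theorem 2(b) would be false if the branches were only required to be analytic near their own pieces.

## 5 Summary

This paper has extended the rank theorem of Raanes et al. [2019] from one update to the iterations of EnRML. For arbitrary models and prior ensembles, the rank is a.s. preserved through the second iteration. It can be lost at the third, even for a smooth model, so their Conjecture 1 needs additional hypotheses. It holds at all Gauss-Newton iterations if the model is piecewise analytic. It also holds for piecewise smooth models, with any damping, if the prior ensemble has a density and the noise level avoids a countable set.

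The results concern exact rank, without localization, and give no bound on the condition number of $W_i$. We do not know whether the set $\Sigma$ of Theorem 3 can always be taken empty, nor whether the restriction $\lambda_i<N-1$ in Theorem 2(b) is necessary.

## Appendix A: Proofs

### A.1 Preliminary

Suppose that the model is piecewise analytic or piecewise smooth, and normalize its branches as in section 2.2. An *itinerary* of length $k$ is a choice of one branch $f_{i,n}$ for each $0\le i<k$ and $1\le n\le N$. It defines a recursion (2)–(3) in which column $n$ of $F_i$ is $f_{i,n}(EW_ie_n)$. Lemma 1 applies to this recursion.

Suppose that the actual algorithm first produces a singular matrix at index $k$. Its iterates up to that index agree with those of some itinerary of length $k$. There are only countably many itineraries. For Theorems 2 and 3, it therefore suffices to treat one $k$ and one itinerary at a time.

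### A.2 Proof of Theorem 1

**Lemma 2 (Separate variables).** *Let $q(z_1,u_1,\dots,z_N,u_N)$ be a real polynomial in the variables $z_n,u_n\in\mathbb R^P$. Suppose that $q(\zeta,u_1,\dots,\zeta,u_N)$ is a non-zero constant. Then, for any Borel maps $\phi_n:\mathbb R^P\to\mathbb R^P$,*

$$
q\big(z_1,\phi_1(z_1),\dots,z_N,\phi_N(z_N)\big)\neq0\quad\text{for almost every }(z_1,\dots,z_N). \tag{9}
$$

*Proof.* For a Borel set $U\subset\mathbb R^P$ of positive measure, let $\mathcal I_n(U)\subset\mathbb R[z,u]$ be the ideal of polynomials $h$ such that $h(z,\phi_n(z))=0$ almost everywhere (a.e.) on $U$. Call $U$ *$n$-irreducible* if, for every polynomial $h$, the function $h(z,\phi_n(z))$ is either a.e. zero or a.e. non-zero on $U$.

Every set of positive measure contains an $n$-irreducible set. Indeed, since $\mathbb R[z,u]$ is Noetherian, we can choose among its subsets of positive measure a set $U$ for which $\mathcal I_n(U)$ is maximal under inclusion. If $h(z,\phi_n(z))$ vanishes on a subset $U'\subset U$ of positive measure, then $h\in\mathcal I_n(U')=\mathcal I_n(U)$. It follows that a maximal disjoint family of $n$-irreducible sets, which is necessarily countable, covers $\mathbb R^P$ up to a null set.

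Suppose that (9) fails. Then the zero set of the function in (9) meets some product $U=U_1\times\dots\times U_N$ in positive measure, where each $U_n$ is $n$-irreducible. With the other variables fixed, the section of this zero set in $U_n$ is either null or of full measure. Its indicator function is thus a.e. unchanged by averaging over $z_n$, with respect to a probability measure equivalent to Lebesgue measure on $U_n$. Averaging over each variable in turn shows that the indicator is a.e. constant. Hence the function in (9) vanishes a.e. on $U$.

Let $\mathcal J$ be the ideal generated by the $\mathcal I_n(U_n)$, each written in its own variables $(z_n,u_n)$. For each $n$, choose polynomials $h_{n,j}$ that represent a vector space basis of $\mathbb R[z,u]/\mathcal I_n(U_n)$. Modulo $\mathcal J$, the polynomial $q$ is a finite linear combination of products $\prod_nh_{n,j_n}(z_n,u_n)$. For each $n$, the functions $h_{n,j}(z,\phi_n(z))$ are linearly independent modulo null functions on $U_n$. By Fubini's theorem, so are their products on $U$. All coefficients of the combination are therefore zero, which means that $q\in\mathcal J$.

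Let $\Omega$ be an algebraic closure of the field of rational functions $\mathbb R(\zeta)$, where $\zeta=(\zeta_1,\dots,\zeta_P)$. A non-zero polynomial in $z$ alone cannot vanish a.e. on $U_n$. Hence $\mathcal I_n(U_n)$, with $z$ replaced by $\zeta$, generates a proper ideal of $\mathbb R(\zeta)[u]$. By Hilbert's Nullstellensatz, this ideal has a common zero $u_n^*\in\Omega^P$. Since $q\in\mathcal J$, we obtain $q(\zeta,u_1^*,\dots,\zeta,u_N^*)=0$, which contradicts the hypothesis. ∎

*Proof of Theorem 1.* The matrices $F_0$, $S_0$, and $A_0$ do not depend on $Z$. By (5),

$$
T_1=(Q^TA_0Q)^{-1}\big[(1+\mu_0)I+(S_0Q)^TZQ\big],
$$

which is affine in $Z$. If the columns of $Z$ are all equal, then $ZQ=0$, and $T_1$ equals the positive definite matrix $T_*=(1+\mu_0)(Q^TA_0Q)^{-1}$. Thus $\det T_1$ is a non-zero polynomial in $Z$, and $W_1$ is a.s. invertible.

When $W_1$ is invertible, $S_1Q=F_1QT_1^{-1}$. Multiply (5), with $i=1$, on the left by $T_1^T$. This shows that $W_2$ is invertible if and only if $q(Z,F_1)\ne0$, where

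$$
q(Z,F)=\det\big[T_1^T(I+\mu_1T_1)+Q^TF^TZQ\big].
$$

This is a polynomial in the columns of $Z$ and $F$. If the columns of $Z$ are all equal, it takes the constant value $\det T_*\,\det(I+\mu_1T_*)>0$.

By (3), column $n$ of $W_1$ is $e_n+A_0^{-1}S_0^T(z_n-f(x_n))$. Column $n$ of $F_1$ is therefore a Borel function of $z_n$ alone. Lemma 2 completes the proof. ∎

### A.3 Proof of Theorem 2

Fix $k$ and an itinerary of length $k$. In case (a), take $f$ itself as the only branch.

**A base point.** There is a matrix $Z_*$ for which $W_0,\dots,W_k$ are all invertible.

In case (a), take $Z_*=f(E)$. Then (3) gives $W_i=I$ for every $i$.

In case (b), take $Z_*=0$. We show by induction that $T_i$ is invertible and has spectral norm $\|T_i\|\le1$. This is true for $T_0=I$. By (5),

$$
T_{i+1}=(Q^TA_iQ)^{-1}(I+\mu_iT_i).
$$

The second factor is invertible because $\mu_i<1$. The two factors have norms at most $(1+\mu_i)^{-1}$ and $1+\mu_i$, respectively. This completes the induction.

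**Continuation along lines.** Fix $\Delta\in\mathbb R^{P\times N}$, and let $Z(t)=Z_*+t\Delta$. We claim that, for each $i\le k$, there are a real-analytic map $\widehat W_i:\mathbb R\to\mathbb R^{N\times N}$ and a locally finite set $\Theta_i\subset\mathbb R\setminus\{0\}$ with the following property. For $t\notin\Theta_i$, the iterates $W_0,\dots,W_i$ are defined and invertible, and $W_i=\widehat W_i(t)$.

This is clear for $i=0$. Suppose that it holds for some $i<k$. The matrix $\widehat F_i(t)$ with columns $f_{i,n}(E\widehat W_i(t)e_n)$ is analytic on $\mathbb R$. By Cramer's rule, the entries of $S_i$, $A_i^{-1}$, and $W_{i+1}$ agree off $\Theta_i$ with quotients of analytic functions on $\mathbb R$. Their singularities are thus at worst poles.

The singular value decomposition of $S_i$ shows that

$$
\|A_i^{-1}\|\le1,\qquad\|A_i^{-1}S_i^T\|\le\sup_{s\ge0}\frac{s}{1+s^2}=\frac12 .
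$$

Hence, by (3), for $t\notin\Theta_i$,

$$
\|W_{i+1}\|\le\|\widehat W_i(t)\|+\|I-\widehat W_i(t)\|+\tfrac12\|Z(t)-\widehat F_i(t)\| .
$$

The right-hand side is continuous on all of $\mathbb R$. There are therefore no poles, and $W_{i+1}$ extends to an analytic map $\widehat W_{i+1}$ on $\mathbb R$. Since $0\notin\Theta_i$, its value at $t=0$ is the iterate for $Z_*$, which is invertible. Thus $\det\widehat W_{i+1}$ has a locally finite set of zeros, not containing 0. Adding these zeros to $\Theta_i$ gives $\Theta_{i+1}$ and proves the claim.

**Conclusion.** The set of $Z$ for which a singular iterate occurs by index $k$ is Borel. By the claim, it meets every line through $Z_*$ in a countable set. Integration in polar coordinates about $Z_*$ shows that it has Lebesgue measure zero. Appendix A.1 completes the proof. ∎

### A.4 Adjoining constants

Let $L$ be a field of characteristic zero, and let $\varepsilon\in L$ be non-zero. Call a subring $O\subset L$ that contains $\mathbb Q$ an *$\varepsilon$-ring* if it is a discrete valuation ring with maximal ideal $\varepsilon O$. Explicitly, $\varepsilon$ is a non-unit of $O$, and every non-zero element of $O$ is a unit times a power of $\varepsilon$.

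We use one standard fact: the tensor product of two field extensions of a field of characteristic zero is reduced, meaning that it has no non-zero nilpotents [Matsumura, 1986, §26].

**Lemma 3 (Adjoining constants).** *Let $O$ be an $\varepsilon$-ring. Let $\delta$ be a derivation of $L$ with $\delta O\subset O$ and $\delta\varepsilon=1$. Let $\Gamma\subset L$ be a set on which $\delta$ vanishes. Then some localization of $O[\Gamma]$ is an $\varepsilon$-ring.*

*Proof.* Let $K=O[1/\varepsilon]$ be the fraction field of $O$, and let $K_0=\{c\in K:\delta c=0\}$. Write a non-zero $c\in K_0$ as $\varepsilon^mu$, with $m\in\mathbb Z$ and $u$ a unit of $O$. Then $0=\delta c/c=m/\varepsilon+\delta u/u$. Hence $m/\varepsilon\in O$, which forces $m=0$. Thus $K_0\subset O$.

Let $C=K_0(\Gamma)$, a field on which $\delta$ vanishes. The fields $K$ and $C$ are linearly disjoint over $K_0$. Otherwise, there would be a shortest non-trivial relation $\sum_ja_jc_j=0$ with $a_j\in K$, $a_1=1$, and $c_j\in C$ linearly independent over $K_0$. Applying $\delta$ gives a shorter relation, so every $\delta a_j$ is zero. This contradicts the independence over $K_0$.

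Consequently, the ring $B=O[C]$ is isomorphic to $O\otimes_{K_0}C$, and

$$
B/\varepsilon B\cong(O/\varepsilon O)\otimes_{K_0}C .
$$

This quotient is non-zero and reduced. Choose a prime $\mathfrak p$ of $B$ that is minimal over $\varepsilon B$, and put $O'=B_{\mathfrak p}\subset L$. The ring $B$ is a localization of $O[\Gamma]$, and hence so is $O'$. The quotient $O'/\varepsilon O'$ is reduced and has only one prime ideal, so it is a field. Thus $O'$ is local with maximal ideal $\varepsilon O'$. By the quotient rule, $\delta O'\subset O'$.

It remains to show that $\mathcal I=\bigcap_{m\ge0}\varepsilon^mO'$ is zero. This ideal is stable under $\delta$ and under division by $\varepsilon$, so it is also a vector space over $K$. Suppose that it is non-zero. Clearing denominators, we find a non-zero element

$$
v=\sum_{j=1}^{\ell}a_jc_j\in\mathcal I,\qquad a_j\in K,\quad c_j\in C .
$$

Choose one with $\ell$ minimal, and scale it so that $a_1=1$. Minimality implies that the $c_j$ are linearly independent over $K$. It also implies that $\delta v=\sum_{j\ge2}(\delta a_j)c_j$, which belongs to $\mathcal I$, is zero. Hence every $a_j$ lies in $K_0$. Then $v$ is a non-zero element of $C$, and so a unit of $O'$. This contradicts $v\in\varepsilon O'$. ∎

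### A.5 Proof of Theorem 3

Put $\varepsilon=1/\sigma$. Fix $k$ and an itinerary of length $k$. Its normalized branches have the form $f_{i,n}=\varepsilon\psi_{i,n}$, where $\psi_{i,n}$ is smooth and does not depend on $\varepsilon$.

Regard the entries of $\omega=(E,Z,\varepsilon)\in\mathbb R^d$ as independent coordinates, where $d=(M+P)N+1$. Let $\mathcal U\subset\mathbb R^d$ be the open set on which $W_0,\dots,W_{k-1}$ are defined and invertible. The function $h=\det W_k$ is smooth on $\mathcal U$.

**The Taylor series of $h$ is non-zero at every point.** Fix $\omega_0\in\mathcal U$, and let $L$ be the fraction field of the ring of formal power series $\mathbb R[[\omega-\omega_0]]$. Replace each smooth function by its Taylor series at $\omega_0$. This respects sums, products, and partial derivatives, so (2) and (3) hold over $L$ for $i<k$.

Call an $\varepsilon$-ring $O\subset L$ *admissible* if it contains the polynomial ring $\mathbb R[\omega]$ and is stable under all $d$ partial derivatives. We show by induction that, for each $i\le k$, there is an admissible $O$ such that

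$$
W_i\in I+\varepsilon\,O^{N\times N}. \tag{10}
$$

For $i=0$, take the ring of rational functions of $\omega$ whose denominators are not divisible by $\varepsilon$. Note that $\varepsilon$ is a non-unit of this ring, whatever its numerical value at $\omega_0$.

Suppose that (10) holds for some $i<k$. Fix $n$, and let $x=EW_ie_n$ be the current position of member $n$. By (10), $x=x_n+\varepsilon u$ with $u\in O^M$, where $x_n$ is column $n$ of $E$. The Jacobian

$$
J=\frac{\partial x}{\partial x_n}=I+\varepsilon\frac{\partial u}{\partial x_n}
$$

is therefore invertible over $O$. Set $c=J^{-1}\,\partial x/\partial\varepsilon\in O^M$, and define the derivation

$$
\delta=\frac{\partial}{\partial\varepsilon}-\sum_{m=1}^Mc_m\frac{\partial}{\partial x_{n,m}} .
$$

It satisfies $\delta O\subset O$, $\delta\varepsilon=1$, and $\delta x=0$.

For each multi-index $\alpha$, let $\gamma_\alpha\in L^P$ be the Taylor series of $\omega\mapsto(\partial^\alpha\psi_{i,n})(x(\omega))$. Let $\Gamma$ be the set of all components of all the $\gamma_\alpha$. Write $x^{(m)}$ for component $m$ of $x$. For each coordinate derivative $\partial$, the chain rule gives

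$$
\partial\gamma_\alpha=\sum_{m=1}^M\gamma_{\alpha+e_m}\,\partial x^{(m)} . \tag{11}
$$

Thus $O[\Gamma]$ is stable under all coordinate derivatives, and so is each of its localizations. Equation (11) also holds with $\delta$ in place of $\partial$, so $\delta$ vanishes on $\Gamma$. Lemma 3 now provides an admissible ring that contains both $O$ and $\Gamma$.

Equation (10) remains true for the larger ring. We may therefore repeat the construction for $n=1,\dots,N$. Denote the final ring again by $O$. It contains the components of every $\psi_{i,n}(EW_ie_n)$, so the entries of $F_i$ lie in $\varepsilon O$.

By (10), $W_i$ is invertible over $O$, so the entries of $S_i$ also lie in $\varepsilon O$. Then $A_i$ is congruent to $(1+\mu_i)I$ modulo $\varepsilon$, and is invertible over $O$. Equation (3) now gives (10) for $i+1$.

At $i=k$, we conclude that the Taylor series of $h$ belongs to $1+\varepsilon O$. It is non-zero because $\varepsilon$ is not a unit of $O$.

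**Only countably many noise levels are exceptional.** Every zero of $h$ in $\mathcal U$ has finite order. It therefore belongs to one of the sets

$$
\{\omega\in\mathcal U:\ \partial^\alpha h(\omega)=0,\ \nabla\partial^\alpha h(\omega)\ne0\},
$$

where $\alpha$ now ranges over the multi-indices in $d$ variables. These sets are smooth hypersurfaces. Hence the zero set of $h$ has $\sigma$-finite $(d-1)$-dimensional Hausdorff measure.

The hyperplanes on which $\varepsilon$ is constant are disjoint, so only countably many of them meet the zero set in positive measure. On each such hyperplane, Hausdorff measure coincides with Lebesgue measure in $(E,Z)$.

Let $\Sigma$ consist of the reciprocals of these exceptional values $\varepsilon>0$, taken over all $k$ and all itineraries. It is countable. By appendix A.1, for $\sigma\notin\Sigma$ the algorithm produces a singular iterate only on a Lebesgue null set of $(E,Z)$. This set has probability zero because $(E,Z)$ has a density. ∎

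## References

Y. Chen and D. S. Oliver. Ensemble randomized maximum likelihood method as an iterative ensemble smoother. *Mathematical Geosciences*, 44:1–26, 2012.

Y. Chen and D. S. Oliver. Levenberg–Marquardt forms of the iterative ensemble smoother for efficient history matching and uncertainty quantification. *Computational Geosciences*, 17:689–703, 2013.

A. A. Emerick and A. C. Reynolds. Ensemble smoother with multiple data assimilation. *Computers & Geosciences*, 55:3–15, 2013.

A. Garbuno-Inigo, N. Nüsken, and S. Reich. Affine invariant interacting Langevin dynamics for Bayesian inference. *SIAM Journal on Applied Dynamical Systems*, 19:1633–1658, 2020.

Y. Gu and D. S. Oliver. An iterative ensemble Kalman filter for multiphase fluid flow data assimilation. *SPE Journal*, 12:438–446, 2007.

M. A. Iglesias, K. J. H. Law, and A. M. Stuart. Ensemble Kalman methods for inverse problems. *Inverse Problems*, 29:045001, 2013.

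E. R. Kolchin. *Differential Algebra and Algebraic Groups*. Academic Press, 1973.

H. Matsumura. *Commutative Ring Theory*. Cambridge University Press, 1986.

B. Mityagin. The zero set of a real analytic function. arXiv:1512.07276, 2015.

E. Qian and C. Beattie. The fundamental subspaces of ensemble Kalman inversion. arXiv:2409.08862, 2024.

P. N. Raanes, A. S. Stordal, and G. Evensen. Revising the stochastic iterative ensemble smoother. *Nonlinear Processes in Geophysics*, 26:325–338, 2019. arXiv:1901.06570.

A. Seidenberg. Abstract differential algebra and the analytic case. *Proceedings of the American Mathematical Society*, 9:159–164, 1958.

P. Stavrinides and E. Qian. An ensemble Kalman approach to randomized maximum likelihood estimation. arXiv:2507.03207, 2025.
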